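# Lower Bounds for Extrapolated Additive Schwarz Iteration Schemes for Linear Complementarity Problems with a Symmetric M-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear complementarity problem with an M-matrix, the additive Schwarz iteration with weights summing to at most one obeys the same error bound as for the linear equation. If the matrix is symmetric and the convergence factor is at most $1-\delta$, a two-step extrapolation improves the factor for the linear equation to about $1-2\sqrt\delta$. We show that this improvement does not extend to complementarity problems. Every stationary multistep extrapolation whose worst-case factor for linear equations is below $1-9\delta$ has a nonconstant periodic orbit, for suitable starting vectors, on some symmetric M-matrix problem with three subspaces and suitable weights. In this worst-case sense the unextrapolated scheme is optimal up to the constant 9. For nonstationary schemes with prescribed coefficients that always use the latest correction, and for $\delta<1/2$, we show that beating the factor $1-\delta/(1-\delta)$ at one step excludes a uniform energy-norm estimate at every later step.

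*Keywords:* algebraic additive Schwarz iteration, linear complementarity problem, M-matrix, extrapolation, periodic orbit, lower bound

## 1. Introduction

Let $A\in R^{n\times n}$ be a symmetric M-matrix, that is, a symmetric positive definite matrix with nonpositive off-diagonal entries. We study the linear complementarity problem (LCP)

$$x\ge\phi,\quad Ax-F\ge0,\quad (x-\phi)^T(Ax-F)=0.\tag{1.1}$$

Its solution $\bar x$ minimizes $J(x)=\frac12x^TAx-F^Tx$ subject to $x\ge\phi$. Components of $\phi$ may be $-\infty$, so the linear equation $Ax=F$ is included.

Zeng, Li and Fukushima [14] extended to (1.1) the weighted max-norm theory of Frommer and Szyld [5] for the additive Schwarz iteration. They proved that the error for the LCP is dominated by the iteration matrix of the linear equation, and concluded that convergence results carry over from equations to LCPs. Energy estimates are given in [2, 11].

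For equations, however, the iteration is normally accelerated. If its convergence factor is at most $\gamma=1-\delta$, the Chebyshev and second order Richardson methods [6] attain the factor $(1-\sqrt\delta)/(1+\sqrt\delta)$. Constraints do not prevent a gain of this order for gradient methods [10]; see also [3]. Park interpreted additive Schwarz methods as gradient methods [11], combined them with Nesterov's momentum and adaptive restart, and observed faster convergence in experiments that include an obstacle problem [12]. This raises the question of how far extrapolation can improve the estimate of [14] when $A$ is symmetric.

We answer this question for schemes whose coefficients are fixed in advance and may depend on $\gamma$. The main result, Theorem 5.1, concerns stationary schemes with any finite number of steps. If such a scheme converges for all symmetric M-matrix problems with factor at most $\gamma$ and for all starting vectors, then its worst-case factor is at least $1-9\delta$. The counterexamples have three subspaces, one of which may have a small weight, and their matrix entries vary widely in size. If all weights are required to be at least $\tau\le1/3$, the bound becomes $1-9\max\{\delta,\sqrt{\tau\delta}\}$. A second result, Theorem 6.1, treats nonstationary schemes that always use the latest correction and start from one feasible vector. It gives a lower bound in the energy norm whose factor agrees with $\gamma$ to first order in $\delta$.

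The closest earlier result known to us is due to Goujaud, Taylor and Dieuleveut [7]. Extending an example of Lessard, Recht and Packard [9], they showed that the heavy-ball method is either unaccelerated or cycles on some smooth strongly convex function. We borrow the form of this alternative and the use of cycles built from roots of unity. In their setting Nesterov's method does accelerate. Our theorem excludes all stationary multistep schemes, including Nesterov's, although $J$ is quadratic.

For nonsymmetric max-norm contractions, Goyal and Grand-Clément [8] obtained lower bounds from a directed chain, and Akian, Gaubert, Qu and Saadi [1] characterized the complex spectra on which certain momentum schemes accelerate. Here the linear iteration always has real spectrum, so asymptotic failure must come from the constraint. Our construction uses the familiar fact that a long nonnormal chain can amplify a signal although its eigenvalues indicate stability [13]. The new point is that an obstacle can feed the amplified signal back into the chain.

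Section 2 describes the schemes, and Section 3 collects preliminary lemmas. Periodic orbits are constructed in Section 4 and used in Section 5 to prove the main bound. Section 6 treats nonstationary schemes.

## 2. Extrapolated Additive Schwarz Iteration Schemes

Let the index sets $I_1,\dots,I_m$ cover $\{1,\dots,n\}$, let $R_i$ be the restriction to $I_i$, and put $A_i=R_iAR_i^T$. Let $\theta_1,\dots,\theta_m$ be positive weights. The correction at a point $x\in R^n$ is computed in two substeps.

**Substep 1 (local problems):** For each $i$, let $y^i(x)$ minimize $J(y)$ subject to $y_j\ge\phi_j$ for $j\in I_i$ and $y_j=x_j$ for $j\notin I_i$. This is the local LCP of [14].

**Substep 2 (correction):** Put

$$g(x)=\sum_{i=1}^m\theta_i\,(y^i(x)-x).\tag{2.1}$$

The scheme of [14] is $x^{k+1}=x^k+g(x^k)$. Theorem 5.1 of [14] states that if $\sum_i\theta_i\le1$, then

$$|x^{k+1}-\bar x|\le T|x^k-\bar x|,\qquad T=I-\sum_{i=1}^m\theta_iR_i^TA_i^{-1}R_iA\ge0,\tag{2.2}$$

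and $T$ has weighted max-norm less than one for some positive weight vector.

**Definition 1** *Let $0<\gamma<1$ and $\delta=1-\gamma$. The class $\mathcal P(\gamma)$ consists of all problems (1.1) with a symmetric M-matrix of any order, together with index sets and weights such that $\sum_i\theta_i\le1$ and $\rho(T)\le\gamma$.*

Since $T\ge0$, the inequality $\rho(T)\le\gamma$ holds whenever $Tw\le\gamma w$ for some $w>0$. The vector $Tw$ equals $w+g(w)$ computed with $F=0$ and $\phi=-\infty$. For a problem in $\mathcal P(\gamma)$, the matrix $I-T$ is a weighted sum of $A$-orthogonal projections, and its spectrum lies in $[\delta,1]$.

A *stationary scheme* is a recurrence

$$x^k=\sum_{j=1}^d\alpha_jx^{k-j}+\sum_{j=1}^d\beta_j\,g(x^{k-j}),\qquad\sum_{j=1}^d\alpha_j=1,\tag{2.3}$$

with real coefficients and $d$ starting vectors. We associate with it the polynomials

$$\alpha(z)=1-\sum_{j=1}^d\alpha_jz^j,\qquad\beta(z)=\sum_{j=1}^d\beta_jz^j,\qquad q_\mu=\alpha+\mu\beta .$$

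**Definition 2** *The linear convergence factor $r$ of (2.3) is the maximum of $1/|z|$ over all zeros $z$ of the polynomials $q_\mu$, $\delta\le\mu\le1$. If there are no zeros, $r=0$.*

Diagonalizing $I-T$ shows that $\limsup_k\|x^k-\bar x\|^{1/k}\le r$ for every linear equation in $\mathcal P(\gamma)$.

**Remark 1** *The scheme of [14] has $r=\gamma$. The second order Richardson method [6] has $r=(1-\sqrt\delta)/(1+\sqrt\delta)$. Nesterov's scheme with momentum $\omega$ is*

$$x^k=(1+\omega)\big(x^{k-1}+g(x^{k-1})\big)-\omega\big(x^{k-2}+g(x^{k-2})\big).\tag{2.4}$$

*For $\omega=(1-\sqrt\delta)/(1+\sqrt\delta)$ it has $r=1-\sqrt\delta$.*

Suppose that $r<1$. For $\delta\le\mu\le1$, the functions

$$H_\mu=\frac{\mu\beta}{q_\mu},\qquad f_\mu=\frac{q_1}{q_\mu}=1+\frac{1-\mu}{\mu}H_\mu\tag{2.5}$$

are analytic in $|z|<1/r$. They satisfy $H_\mu(0)=0$, $H_\mu(1)=1$, $f_\mu(0)=1$ and $f_\mu(1)=1/\mu$.

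**Definition 3** *Let $r<1$ and $\delta<\theta<1$. The scheme has property (P) at $\theta$ if all Taylor coefficients of $f_\theta$, or equivalently of $H_\theta$, are nonnegative. It has property (R) at $\theta$ if $\operatorname{Re}f_\theta\ge0$ on the unit circle.*

We write $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$, componentwise for vectors and sequences, and $e=(1,\dots,1)^T$.

## 3. Preliminaries

The first lemma shows that the factor $r$ is attained.

**Lemma 3.1** *For every stationary scheme there are a linear equation in $\mathcal P(\gamma)$, with all weights at least $1/2$, and starting vectors such that $\limsup_k\|x^k-\bar x\|^{1/k}=r$.*

**Proof** We may assume $r>0$. Take $\mu\in[\delta,1]$ and $z$ with $q_\mu(z)=0$ and $|z|=1/r$. If $\mu\ge1/2$, let $n=m=1$ and $\theta_1=\mu$. Otherwise let

$$A=\begin{bmatrix}1&2\mu-1\\2\mu-1&1\end{bmatrix},\quad I_1=\{1\},\quad I_2=\{2\},\quad\theta_1=\theta_2=\tfrac12,\tag{3.1}$$

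so that $I-T=A/2$ has eigenvalues $\mu$ and $1-\mu$. In both cases the problem lies in $\mathcal P(\gamma)$ and $(I-T)e=\mu e$. Hence $x^k=\bar x+\operatorname{Re}(z^{-k})e$ solves (2.3). $\square$

**Lemma 3.2** *Let $\Theta$ be a continuous self-map of a product of finitely many Euclidean spaces, such that the $j$-th block of $\Theta(X)$ depends only on blocks of $X$ with index less than $j$. Then $\Theta$ has a unique fixed point $X^*$. Let $\mathcal B$ be a closed ball centered at $X^*$, and let the continuous maps $\Theta_t$ converge to $\Theta$ uniformly on $\mathcal B$ as $t\to0$. Then $\Theta_t$ has a fixed point in $\mathcal B$ for small $t$.*

**Proof** Forward substitution shows that $I-\Theta$ is a homeomorphism. Put $X^*=(I-\Theta)^{-1}(0)$. For small $t$, the map $(I-\Theta)^{-1}\circ(\Theta_t-\Theta)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $X$. Then $X-\Theta(X)=\Theta_t(X)-\Theta(X)$. $\square$

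Let $p$ be an odd prime and let $\zeta\ne1$ be a $p$-th root of unity. For a real $p$-periodic sequence $X$, define

$$(ZX)(k)=X(k-1),\qquad\langle X\rangle=\frac1p\sum_{k=0}^{p-1}X(k),\qquad\hat X=\frac1p\sum_{k=0}^{p-1}X(k)\zeta^k .$$

If $G$ is a real rational function without poles in the closed unit disc, then for every complex $\lambda$,

$$\widehat{G(Z)X}=G(\zeta)\hat X,\qquad G(Z)\operatorname{Re}(\lambda\zeta^{-k})=\operatorname{Re}\big(G(\zeta)\lambda\zeta^{-k}\big).\tag{3.2}$$

Let $E(k)=1$ if $p$ divides $k$, and $E(k)=0$ otherwise.

**Lemma 3.3** *Suppose that $r<1$ and that both (P) and (R) fail at $\theta$. Put $a=(1-\theta)/2$ and $\Psi=a\beta/q_{\theta+a}$. Then $p$ and $\zeta$ can be chosen so that $|\Psi(\zeta)|>1$ and the sequence $X=(H_\theta(Z)E)^-$ satisfies $\hat X\neq0$.*

**Proof** Since $q_1-q_\theta=2a\beta$ and $q_1+q_\theta=2q_{\theta+a}$, we have $\Psi=(f_\theta-1)/(f_\theta+1)$. As (R) fails, $|\Psi|>1$ on an arc of the unit circle.

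Write $H_\theta=\sum_kh_kz^k$. The coefficients decay geometrically, so $G(z)=\sum_kh_k^-z^k$ is analytic near the closed unit disc. As (P) fails, $G$ is not identically zero. Choose $z_*$ on the arc with $G(z_*)\ne0$.

For $0\le k<p$ we have $(H_\theta(Z)E)(k)=\sum_{l\ge0}h_{k+lp}$. Therefore

$$|p\hat X-G(\zeta)|\le2\sum_{k\ge p}|h_k| .$$

It suffices to take $p$ large and $\zeta$ close to $z_*$. $\square$

## 4. Periodic Orbits

Throughout the construction we assume that $r<1$, that $\delta<\theta\le1/3$, and that both (P) and (R) fail at $\theta$. We fix $a$, $\Psi$, $p$ and $\zeta$ as in Lemma 3.3. Note that $a\ge\theta$.

The mechanism is as follows. On a path with rapidly decreasing couplings, pointwise solves pass information away from the strongly coupled end. Failure of (R) makes differences between neighbors grow as they travel. A solve on the whole path returns a value to the strongly coupled end, but only as an almost constant vector, which creates almost no new differences. Failure of (P) makes this constant undershoot an obstacle. The obstacle then creates a new difference and closes the loop.

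Put

$$b=\cos(2\pi/p),\qquad\nu=1-\delta/\theta,\qquad\eta=\nu^2/2,\qquad\kappa_\sigma(j)=1+\operatorname{Re}(\sigma\zeta^j).$$

The problem depends on four parameters, to be chosen later: an even integer $L\ge4$, a number $t\in(0,1)$, a complex number $\sigma$ with $|\sigma|\le1/2$, and a real number $c$. For each residue $s$ modulo $p$ there are *path unknowns* $x_{s,0},\dots,x_{s,L}$ and one *hub unknown* $x_{s,*}$. We define $A$ and $F$ by

$$\begin{aligned}2J(x)={}&\sum_s\sum_{j=0}^{L-1}t^j(x_{s,j}-x_{s,j+1})^2+t^L\sum_l\Big[\Big(\frac1\eta-2\Big)x_{l,*}^2-\frac{2c}\eta x_{l,*}\Big]\\&+\frac{t^L}p\sum_{s,l}\Big[\kappa_{1/2-\sigma}(l-s)\,(x_{s,0}-x_{l,*})^2+\kappa_\sigma(l-s)\,(x_{s,L}-x_{l,*})^2\Big].\end{aligned}\tag{4.1}$$

The only constraints are $x_{s,1}\ge0$. There are three index sets.

- $I_1$ consists of all path unknowns and has weight $\theta$.
- $I_2$ consists of the $x_{s,j}$ with $j=1$ or $j=2,4,\dots,L$, and has weight $a$.
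- $I_3$ consists of the hubs and the $x_{s,j}$ with $j=3,5,\dots,L-1$, and has weight $a$.

**Lemma 4.1** *For all admissible $L$, $t$, $\sigma$ and $c$, this problem belongs to $\mathcal P(\gamma)$.*

**Proof** We have $\kappa_{1/2-\sigma}\ge0$, $\kappa_\sigma>0$ and $1/\eta>2$. Hence $A$ is positive definite and has nonpositive off-diagonal entries. The weights sum to one. Each function $\kappa$ has mean one, and no hub is coupled to another unknown of $I_3$. Thus

$$y^3(x)_{l,*}=c+\frac\eta p\sum_s\big[\kappa_{1/2-\sigma}(l-s)\,x_{s,0}+\kappa_\sigma(l-s)\,x_{s,L}\big].\tag{4.2}$$

Let $w$ equal $1$ on the paths and $\nu$ on the hubs. To compute $Tw$, set $c=0$ and remove the constraints. On the paths, $y^1(w)$ equals $\nu$, while $y^2(w)$ and $y^3(w)$ are weighted averages of entries of $w$. So the path components of $Tw$ are at most $\theta\nu+2a=\gamma$. By (4.2), the hub components equal

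$$(1-a)\nu+2a\eta=\nu\,(1-a\delta/\theta)\le\gamma\nu .$$

Hence $Tw\le\gamma w$. $\square$

We seek a solution of (2.3) of the form

$$x^k_{s,j}=X_j(k-s),\qquad x^k_{s,*}=U(k-s),\qquad U(k)=8\operatorname{Re}\zeta^k-b,\tag{4.3}$$

where $X=(X_0,\dots,X_L)$ consists of unknown $p$-periodic sequences. Define

$$V_j(k)=y^1(x^k)_{0,j},\qquad Y(k)=y^3(x^k)_{0,*}.$$

For $j\ge1$, let $W_j(k)=y^i(x^k)_{0,j}$, where $i\in\{2,3\}$ is such that $I_i$ contains $x_{0,j}$. The sequences $V_j$ and $W_j$ depend continuously on $(X,\sigma)$ and do not depend on $c$.

The problem is invariant under a cyclic shift of the first index. Therefore (4.3) solves (2.3) if and only if it does so in the components with first index $0$. These equations read

$$q_\theta(Z)X_0=\theta\beta(Z)V_0,\qquad q_{\theta+a}(Z)X_j=\beta(Z)(\theta V_j+aW_j)\quad(1\le j\le L),\tag{4.4}$$

$$U=H_a(Z)Y.\tag{4.5}$$

The operators $q_\theta(Z)$, $q_a(Z)$ and $q_{\theta+a}(Z)$ are invertible because $r<1$.

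**Lemma 4.2** *Fix $L$. As $t\to0$, uniformly for bounded $X$ and $|\sigma|\le1/2$,*

$$V_j\to(1-b)E\quad(0\le j\le L),\qquad W_1,W_2\to X_0^+,\qquad W_j\to X_{j-1}\quad(3\le j\le L).$$

**Proof** Fix $k$. Since $\zeta\neq1$ and $\zeta^2\ne1$,

$$u_\sigma:=\frac1p\sum_l\kappa_\sigma(l)\,U(k-l)=4\operatorname{Re}(\sigma\zeta^k)-b .$$

Write $u=u_{1/2-\sigma}$ and $u'=u_\sigma$. The vector $y=(V_0(k),\dots,V_L(k))$ minimizes

$$\sum_{j=0}^{L-1}t^{j-L}(y_j-y_{j+1})^2+(y_0-u)^2+(y_L-u')^2$$

subject to $y_1\ge0$. The function $\psi(v)=(v-u)^2+(v-u')^2$ attains its minimum over $v\ge0$ at

$$v_*=\Big(\frac{u+u'}2\Big)^+=(\operatorname{Re}\zeta^k-b)^+=(1-b)E(k).$$

Comparison with the constant vector $v_*e$ shows that $y$ is bounded, that $y_j-y_1=O(\sqrt t)$, and that $\psi(y_1)\le\psi(v_*)+O(\sqrt t)$. Since $y_1\ge0$, we also have $\psi(y_1)\ge\psi(v_*)+2(y_1-v_*)^2$. This proves the first limit.

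The other local problems give

$$W_1=\Big(\frac{X_0+tW_2}{1+t}\Big)^+,\qquad W_2=\frac{W_1+tX_3}{1+t},$$

$$W_j=\frac{X_{j-1}+tX_{j+1}}{1+t}\quad(3\le j<L),\qquad W_L(k)=\frac{X_{L-1}(k)+tu'}{1+t}.$$

The first two equations imply $|W_1|,|W_2|\le\max\{|X_0|,|X_3|\}$. The remaining limits follow. $\square$

**Theorem 4.1** *Suppose that $r<1$, that $\delta<\theta\le1/3$, and that both (P) and (R) fail at $\theta$. Then (2.3) has a nonconstant periodic solution on some problem in $\mathcal P(\gamma)$ with three index sets and weights $\theta$, $(1-\theta)/2$, $(1-\theta)/2$.*

**Proof** We choose $L$ first, then $t$, and finally $\sigma$ and $c$.

Replace $V_j$ and $W_j$ in (4.4) by their limits from Lemma 4.2, and invert the operators on the left. This gives a system $X=\Theta(X)$, where $\Theta$ is triangular as in Lemma 3.2. Its solution satisfies $X_0^*=(1-b)H_\theta(Z)E$, which is independent of $L$. The equation for $X_0^*$ can also be written as

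$$q_{\theta+a}(Z)X_0^*=\beta(Z)\big(\theta(1-b)E+aX_0^*\big).$$

Subtracting it from the equation for $X_j^*$ yields

$$X_2^*-X_0^*=\Psi(Z)(X_0^*)^-,\qquad X_j^*-X_0^*=\Psi(Z)(X_{j-1}^*-X_0^*)\quad(j\ge3).$$

Hence

$$\hat X_L^*-\hat X_0^*=\Psi(\zeta)^{L-1}\,\widehat{(X_0^*)^-}.\tag{4.6}$$

By Lemma 3.3, the modulus of (4.6) tends to infinity with $L$.

Since $\Psi(\zeta)\ne0$, we have $\beta(\zeta)\ne0$ and so $H_a(\zeta)\ne0$. Define

$$\sigma(X)=\frac{8/(\eta H_a(\zeta))-\frac12\hat X_0}{\hat X_L-\hat X_0}.\tag{4.7}$$

Fix an even $L\ge4$ with $|\sigma(X^*)|<1/2$. Then fix a closed ball $\mathcal B$ centered at $X^*$ on which $\sigma(X)$ is continuous and $|\sigma(X)|\le1/2$.

With $\sigma=\sigma(X)$, the system (4.4) takes the form $X=\Theta_t(X)$, where $\Theta_t$ is continuous on $\mathcal B$. By Lemma 4.2, $\Theta_t\to\Theta$ uniformly on $\mathcal B$. By Lemma 3.2, for some $t>0$ there is a solution $X\in\mathcal B$. Fix this $t$ and this $X$, and set

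$$\sigma=\sigma(X),\qquad c=-b-\eta\langle X_0+X_L\rangle .$$

The problem is now determined, and (4.4) holds.

It remains to verify (4.5). For any periodic sequence $S$,

$$\frac1p\sum_s\kappa_\sigma(-s)S(k-s)=\langle S\rangle+\operatorname{Re}(\sigma\hat S\zeta^{-k}).$$

Thus (4.2) and (4.7) give

$$Y(k)=-b+\eta\operatorname{Re}\Big[\Big(\tfrac12\hat X_0+\sigma(\hat X_L-\hat X_0)\Big)\zeta^{-k}\Big]=-b+\operatorname{Re}\frac{8\zeta^{-k}}{H_a(\zeta)} .$$

By (3.2) and $H_a(1)=1$, we obtain $H_a(Z)Y=U$. So (4.3) is a periodic solution, and it is nonconstant because $U$ is. Lemma 4.1 completes the proof. $\square$

**Corollary 4.1** *Let $4/5<\gamma<1$ and $3/4<\omega<1$. Then Nesterov's scheme (2.4) has a nonconstant periodic solution on a problem in $\mathcal P(\gamma)$ with weights $1/5$, $2/5$, $2/5$. This applies to the momentum of Remark 1 whenever $\delta<1/49$.*

**Proof** Here $q_\mu(z)=1-u(1+\omega)z+u\omega z^2$ with $u=1-\mu\in[0,\gamma]$. Since $u\omega<1$ and $u(1+\omega)<1+u\omega$, we have $r<1$. Also $f_{1/5}=1/q_{1/5}$.

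The zeros of $q_{1/5}$ are nonreal, because $(1+\omega)^2<5\omega$. So the $k$-th Taylor coefficient of $f_{1/5}$ is a positive multiple of $\sin((k+1)\varphi)$ for some $\varphi\in(0,\pi)$, and (P) fails at $1/5$. Finally,

$$\operatorname{Re}q_{1/5}(e^{i\pi/3})=1-\tfrac45\big(\tfrac12+\omega\big)<0,$$

so (R) fails as well. $\square$

**Remark 2** *Projecting each new iterate onto $\{x\ge\phi\}$ does not restore convergence. The projection changes only the unknowns $x_{s,1}$. Every index set containing a neighbor of $x_{s,1}$ also contains $x_{s,1}$, so no other component of $g$ depends on these unknowns. All other components keep their periodic motion.*

**Remark 3** *The orbit and its local solutions are bounded, so the infinite components of $\phi$ can be replaced by finite ones. One can also make both $\delta$ and $1$ eigenvalues of $I-T$, so that the scheme is tuned to the exact spectral interval. For this, add an uncoupled unknown belonging to all three index sets. Add also an uncoupled $2\times2$ block with unit diagonal and off-diagonal entries $\delta/a-1$, placing one of its unknowns in $I_2$ and the other in $I_3$.*

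## 5. Lower Bounds for the Convergence Factor

We now show that a fast scheme satisfies the hypotheses of Theorem 4.1 for some $\theta$. We need two classical facts. First, let $G$ be analytic with positive real part in $|z|<R$, and real on the real axis. The Schwarz–Pick lemma gives

$$G(v)\le G(u)\,\frac{(R+v)(R-u)}{(R-v)(R+u)},\qquad 0\le u\le v<R.\tag{5.1}$$

Second, if $1+\sum_{k\ge1}c_kz^k$ has positive real part in the unit disc, then $|c_k|\le2$ for all $k$. This is Carathéodory's lemma [4, Chapter 2]. Under (R), both facts apply to $f_\theta$ in the unit disc, by the minimum principle.

**Lemma 5.1** *Suppose that $r<1$, that (R) holds at $\theta>\delta$, and that $2\theta+2\sqrt{\theta\delta}\le1$. Then $1-r\le4\delta+4\sqrt{\theta\delta}$.*

**Proof** Take $1<R<1/r$, and put

$$\xi=\frac{R-1}{R+1},\qquad s=2\theta+2\sqrt{\theta\delta},\qquad u=\frac{1-s}{1+s}.$$

If $f_\delta(z)=-\lambda$ with $\lambda\ge0$, then $q_\mu(z)=0$ for $\mu=(1+\lambda\delta)/(1+\lambda)\in[\delta,1]$. Hence $f_\delta$ omits $(-\infty,0]$ in $|z|<R$, and its principal square root has positive real part there. We have $f_\delta(1)=1/\delta$ and

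$$\frac{R-u}{R+u}=\frac{\xi+s}{1+\xi s}\le\xi+s .$$

Applying (5.1) to $\sqrt{f_\delta}$ at the points $u$ and $1$, we get

$$1/f_\delta(u)\le\delta\,(1+s/\xi)^2.\tag{5.2}$$

Applying (5.1) to $f_\theta$ in the unit disc, at the points $0$ and $u$, we get $1/f_\theta(u)\ge s$. Since $1-1/f_\mu=(1-\mu)\beta/q_1$ and $s\ge\theta$,

$$1-\frac1{f_\delta(u)}=\frac{1-\delta}{1-\theta}\Big(1-\frac1{f_\theta(u)}\Big)\le\frac{1-\delta}{1-\theta}(1-s)\le1-s+\theta-\delta .$$

Thus $1/f_\delta(u)\ge s-\theta+\delta=(\sqrt\theta+\sqrt\delta)^2$. Together with (5.2), this gives

$$\xi\le s\sqrt{\delta/\theta}=2\delta+2\sqrt{\theta\delta}.$$

Finally $1-1/R\le2\xi$, and we let $R\to1/r$. $\square$

**Lemma 5.2** *Suppose that $r<1$ and that (P) holds at $\theta\in(\delta,1)$. Then $1-r\le\delta/\theta$. If (R) also holds at $\theta$, then*

$$1-r\le4\theta\log\frac{\theta}{\theta-\delta}.\tag{5.3}$$

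**Proof** Write $H_\theta=\sum_{k\ge1}h_kz^k$. Then $h_k\ge0$ and $\sum_kh_k=1$. Let $M=\sum_kkh_k$, so that $M\ge1$, and take $1<R<1/r$. The function

$$\frac{q_\delta}{q_\theta}=1-\frac{\theta-\delta}{\theta}H_\theta$$

equals $1$ at the origin and has no zero on $[0,R]$. By Jensen's inequality,

$$R^M\le H_\theta(R)<\frac\theta{\theta-\delta}.\tag{5.4}$$

Using $M\ge1$ and letting $R\to1/r$ proves the first assertion.

If (R) holds, Carathéodory's lemma and (2.5) give $h_k\le2\theta/(1-\theta)$. The function equal to $h_k$ on $(k-1,k]$ is a probability density on $(0,\infty)$ with mean $M-\frac12$. A density on $(0,\infty)$ bounded by $h$ has mean at least $1/(2h)$. Therefore

$$M\ge\frac12+\frac{1-\theta}{4\theta}\ge\frac1{4\theta}.$$

Now (5.3) follows from (5.4) and $1-1/R\le\log R$. $\square$

**Theorem 5.1** *Let $0\le\tau\le1/3$ and $\Delta=\max\{\delta,\sqrt{\tau\delta}\}$. If a stationary scheme (2.3) has linear convergence factor $r<1-9\Delta$, then it has a nonconstant periodic solution on some problem in $\mathcal P(\gamma)$ with three index sets, whose weights are at least $\tau$ and sum to one.*

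**Proof** The hypothesis implies $\Delta<1/9$. Put $\theta_0=\max\{\tau,5\delta/4\}$. Then $\delta<\theta_0\le1/3$ and $\sqrt{\theta_0\delta}\le\frac{\sqrt5}2\Delta$. In particular,

$$2\theta_0+2\sqrt{\theta_0\delta}\le\tfrac23+\tfrac{\sqrt5}9<1 .$$

Since $1-r>9\Delta$, the lemmas give three conclusions.

1. Property (R) fails at $\theta_0$. Otherwise Lemma 5.1 gives $1-r\le(4+2\sqrt5)\Delta<9\Delta$.
2. Property (P) fails at $1/3$. Otherwise Lemma 5.2 gives $1-r\le3\delta$.
3. No $\theta\in[\theta_0,1/3]$ has both properties. Indeed, the right side of (5.3) decreases in $\theta$, and at $\theta=5\delta/4$ it equals $5\delta\log5<9\delta$.

The Taylor coefficients of $f_\theta$ and its values on the unit circle are continuous in $\theta$. So the subsets of $[\theta_0,1/3]$ on which (P) and (R) hold are closed. They are disjoint, and neither is the whole interval. By connectedness, both properties fail at some $\theta\in[\theta_0,1/3]$. Theorem 4.1 applies, and the smallest weight is $\theta\ge\tau$. $\square$

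**Corollary 5.1** *Let $\rho^*$ be the infimum, over all stationary schemes, of the supremum of $\limsup_k\|x^k-\bar x\|^{1/k}$ over all problems in $\mathcal P(\gamma)$ and all starting vectors. Then*

$$1-9\delta\le\rho^*\le1-\delta .$$

*If the supremum is restricted to problems whose weights are at least $\tau\le1/3$, the lower bound $1-9\max\{\delta,\sqrt{\tau\delta}\}$ holds.*

**Proof** The upper bound follows from (2.2). If $r\ge1-9\Delta$, apply Lemma 3.1. Otherwise Theorem 5.1 gives an orbit for which the upper limit equals one. $\square$

**Remark 4** *The bound $1-9\delta$ also holds for equal weights, provided that the number of index sets is unrestricted. The set on which both properties fail is relatively open, so $\theta$ may be taken rational. Repeating each of the three index sets a suitable number of times then gives the same map $g$ with weights $1/m$.*

## 6. Energy-Norm Bounds for Nonstationary Schemes

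We now allow the coefficients to change from step to step. Consider

$$x^k=x^0+\sum_{j=0}^{k-1}b_{kj}\,g(x^j),\qquad b_{k,k-1}\ne0,\tag{6.1}$$

where the real numbers $b_{kj}$ do not depend on the problem. This form includes the Chebyshev iteration and Nesterov's scheme with a prescribed schedule of nonnegative momenta and restarts. Define

$$C_k=\sup\frac{\|x^k-\bar x\|_A}{\sqrt{2(J(x^0)-J(\bar x))}}\in[0,\infty],$$

where $\|x\|_A^2=x^TAx$ and the supremum is over all problems in $\mathcal P(\gamma)$ and all $x^0\ge\phi$ with $x^0\ne\bar x$.

For linear equations the denominator is $\|x^0-\bar x\|_A$, and the Chebyshev iteration bounds the quotient by $2\big((1-\sqrt\delta)/(1+\sqrt\delta)\big)^k$. The scheme of [14] has $C_k\le1$. Indeed, it preserves feasibility and does not increase $J$, and $\frac12\|x-\bar x\|_A^2\le J(x)-J(\bar x)$ for feasible $x$.

Fix $N\ge1$, and let $B=(b_{kj})_{0\le k,j\le N}$ be the strictly lower triangular coefficient matrix. Components of vectors in $R^{N+1}$ are indexed by superscripts $0,\dots,N$.

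**Lemma 6.1** *Let $\theta,a>\delta$ and $\theta+a\le1$. For a number $c^0\ge0$ and a vector $u\ge0$ in $R^{N+1}$, put*

$$c=(I+\theta B)^{-1}(c^0e+\theta Bu),\qquad D=a\,(I+(\theta+a)B)^{-1}Bc^-.\tag{6.2}$$

*If $D^N\ne0$, then $C_N=\infty$.*

**Proof** Take unknowns $x=(s,c,v_0,\dots,v_N)$, the single constraint $s\ge0$, the vector $F=0$, and the tridiagonal matrix defined by

$$x^TAx=K(s-c)^2+t(c-v_0)^2+\sum_{l=0}^Nv_l^2+t\sum_{l=0}^{N-1}(v_l-v_{l+1})^2,$$

where $K,t>0$. Then $\bar x=0$. Let $I_1=\{s,c,v_1,v_3,\dots\}$ have weight $\theta$, and let $I_2=\{s,v_0,v_2,\dots\}$ have weight $a$.

Put $\nu=1-\delta/\theta$ and $w=(1,1,\nu,\dots,\nu)^T$. The first two components of $Tw$ equal $\gamma$, and the others are at most $(1-\min\{\theta,a\})\nu+2t$. Fix $t$ so small that this is at most $\gamma\nu$. The problem then lies in $\mathcal P(\gamma)$ for every $K$.

The local solution on $I_1$ has first two components $v_0^+$ and $(Kv_0^++tv_0)/(K+t)$. The local solution on $I_2$ has first component $c^+$. So as $K\to\infty$, the first two components of $g$ converge, uniformly on bounded sets, to

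$$\theta(v_0^+-s)+a(c^+-s)\quad\text{and}\quad\theta(v_0^+-c).\tag{6.3}$$

The component of $g$ belonging to $v_l$ is linear and independent of $K$. It involves only $v_l$ and its neighbors, and for $l<N$ the coefficient of $v_{l+1}$ is nonzero.

Consider (6.1) with the limiting map, and let $s^0=c^0$. Since $b_{k,k-1}\ne0$, induction on $k$ shows the following for $l+k\le N$: the value $v_l^k$ is a nonzero multiple of $v^0_{l+k}$ plus a function of $c^0,v_0^0,\dots,v^0_{l+k-1}$, and $c^k$ depends only on $c^0,v_0^0,\dots,v_{k-1}^0$. We may therefore choose $v_0^0,\dots,v_N^0$ successively so that $v_0^k=u^k$ for all $k\le N$.

By (6.3), the values $c^k$ are then given by (6.2). The difference of the two expressions in (6.3) is $-(\theta+a)(s-c)+ac^-$, so $s^k-c^k=D^k$.

For this $x^0$, the positive number $J(x^0)$ is independent of $K$. The iterates for finite $K$ converge to those of the limiting scheme. Hence $\|x^N\|_A^2\ge K(s^N-c^N)^2\to\infty$. $\square$

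**Theorem 6.1** *Let $1/2<\gamma<1$. If a scheme (6.1) has $C_N<\infty$, then*

$$C_k\ge(1-\delta/\gamma)^k\qquad\text{for all }k<N.$$

**Proof** Fix $\theta\in(\delta,\gamma)$. We claim that the vector $c$ in (6.2) satisfies $c^k\ge0$ for all $k<N$, whatever $c^0\ge0$ and $u\ge0$ are. Otherwise let $k<N$ be the first index with $c^k<0$. Then

$$(B^{N-k}c^-)^N=(c^k)^-\prod_{j=k+1}^Nb_{j,j-1}\ne0 .$$

Consequently

$$D^N=a\sum_{l=1}^N(-\theta-a)^{l-1}(B^lc^-)^N$$

is a nonzero polynomial in $a$. It does not vanish for some $a\in(\delta,1-\theta)$, and Lemma 6.1 gives $C_N=\infty$. This proves the claim.

Put $Q=\theta(I+\theta B)^{-1}B$, so that $c=c^0(e-Qe)+Qu$. By the claim, the rows of $Q$ with index less than $N$ are nonnegative and have sums at most one.

Now take the scalar equation with $A=1$, $F=0$, one weight $\delta$, and $x^0=1$. The vector $x=(x^0,\dots,x^N)^T$ satisfies $x=e-\delta Bx$, or equivalently

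$$x=e-Qe+(1-\delta/\theta)\,Qx .$$

Since $Q$ is strictly lower triangular, induction gives $x^k\ge(1-\delta/\theta)^k$ for $k<N$. As $C_k\ge|x^k|$, letting $\theta\to\gamma$ completes the proof. $\square$

**Remark 5** *This obstruction already occurs for two index sets with weights $1/2$. Let $\gamma>1/2$, restrict the supremum to such problems, and suppose that $C_k<\infty$ for all $k$. If $k$ were the first index with $c^k<0$, we would have $D^{k+1}=a\,b_{k+1,k}(c^k)^-\ne0$, so there is no need to vary $a$. The same proof, with $\theta=a=1/2$ and the equation (3.1) for $\mu=\delta$, gives $C_k\ge(1-2\delta)^k$.*

## 7. Conclusion

The comparison with linear equations in [14] does not extend to their acceleration, even for symmetric M-matrices. Over the class $\mathcal P(\gamma)$, no stationary multistep extrapolation enlarges the gap $1-\gamma$ by more than a factor of nine. For $\gamma>1/2$, schemes of the form (6.1) with a finite energy estimate at every step have a factor of at least $1-\delta/\gamma=\gamma-O(\delta^2)$.

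These are worst-case results for prescribed coefficients and the local problems of [14]. They do not cover adaptive restart as in [12], line searches, or methods that modify the local problems. The periodic orbits use the freedom to choose all $d$ starting vectors, and we do not claim that they attract other orbits. We also do not know whether some stationary scheme attains the order $\sqrt{\tau\delta}$ in Corollary 5.1.
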